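# Dropping the Range Term: Fast and Optimal Algorithms for Exp-Concave and Heavy-Tailed Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization in dimension $d$ when the gradients admit no useful bound. For $\alpha$-exp-concave losses, regret $O(d\log(T)/\alpha)$ is achievable, but the algorithms known to achieve it spend time polynomial in $T$ in each round. Faster algorithms pay a term proportional to the largest gradient or, in portfolio selection, a second factor of $d$. We show that this trade-off is unnecessary. On any convex body, our first algorithm has regret $O(d\log(T)/\alpha)$ and total running time $O(d^2T)+\mathrm{poly}(d,\log T)$. For portfolio selection with $K$ assets, our second algorithm has the optimal expected regret $O(K\log T)$ in expected total time $O(K^2T+K^4\log^3T)$. The same technique gives a scale-free second-order bound whose range term is divided by $T^2$. Consequently, logarithmic regret is attainable, with no prior knowledge, for heavy-tailed losses that are exp-concave only on average.

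## 1 Introduction

We study online convex optimization over a convex body $W\subset\mathbb R^d$. In each round $t\in[T]$, the learner picks $w_t\in W$, incurs a convex loss $f_t(w_t)$, and sees a subgradient $g_t$ of $f_t$ at $w_t$. Its regret against $u\in W$ is
$$R_T(u)=\sum_{t=1}^T\bigl(f_t(w_t)-f_t(u)\bigr).$$
Prediction with expert advice is the case where $W$ is the simplex and $u$ is a vertex.

Many regret bounds contain a term proportional to the largest loss or gradient. Moulin, Esposito and van der Hoeven (2025) showed that this range term can dominate under heavy tails. They removed it for linear and squared losses in the experts setting, and singled out exp-concave losses as the difficult remaining case.

For exp-concave losses, the range term is also behind an older problem. In portfolio selection (Cover, 1991), $W$ is the simplex over $K$ assets and $f_t(w)=-\log\langle w,y_t\rangle$ for a nonnegative vector of returns $y_t\neq0$. These losses are 1-exp-concave, but their gradients are unbounded. Cover's algorithm has optimal regret and is slow. Online Newton Step (ONS; Hazan et al., 2007) is fast, but its guarantee grows linearly with the largest gradient. Van Erven et al. (2020) highlighted the problem of finding a method that is fast, optimal and free of gradient bounds. To our knowledge, all previous methods whose cost per round is polylogarithmic in $T$ have worst-case regret bounds that are polynomial in $T$ or at least quadratic in $K$.

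This paper addresses both questions.

1. For $\alpha$-exp-concave losses on any convex body, Algorithm 1 has regret $O(d\log(T)/\alpha)$ against adaptive adversaries. It uses $O(d^2)$ operations per round. All remaining work, including every access to $W$, totals $\mathrm{poly}(d,\log T)$.
2. On the simplex, Algorithm 2 reduces this overhead to $O(K^4\log^3T)$, with a guarantee in expectation.
3. For heavy-tailed losses that are $\alpha$-exp-concave on average, we obtain regret of order $d\log(T)/\alpha$ against all of $W$, and $\log(KT)/\alpha$ against the best of $K$ experts. Neither $\alpha$ nor a moment bound needs to be known.

Section 2 states the results and Section 3 compares them with earlier work. Section 4 examines range terms. Section 5 presents the algorithms, and Section 6 lists open questions. Full proofs are in the appendices.

## 2 Preliminaries and Results

We assume that $T>d$ is known. The body $W$ is given by a membership oracle, contains the unit ball, and lies in the centered ball of radius $T^2$. A single affine change of coordinates ensures this (Grötschel et al., 1988). The simplex is treated as a body of dimension $d=K-1$. Running time counts real arithmetic operations and oracle calls.

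### 2.1 Exp-Concave Losses

A loss is $\alpha$-exp-concave if $e^{-\alpha f_t}$ is concave on $W$. We allow it to be infinite on the boundary. In this subsection $\alpha$ is known, and nothing is assumed about the size of the losses or gradients.

**Theorem 2.1.** *Suppose the losses are $\alpha$-exp-concave, and possibly chosen adaptively. With probability at least $1-\delta$, Algorithm 1 run on the vectors $\alpha g_t$ predicts in the interior of $W$, guarantees*
$$\sup_{u\in W}R_T(u)=O\Bigl(\frac{d\log T}{\alpha}\Bigr),$$
*and has total running time $O(d^2T)+\mathrm{poly}(d,\log(T/\delta))$.*

Randomness is used only for numerical integration, so $\delta$ does not enter the regret. As an example, learning $n\times n$ density matrices under the logarithmic loss has regret $O(n^2\log T)$ at $O(n^4)$ operations per round, plus the overhead.

**Theorem 2.2.** *For any fixed sequence of $\alpha$-exp-concave losses on the simplex, Algorithm 2 run on the vectors $\alpha g_t$ guarantees*
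$$\sup_{u\in W}\mathbb E[R_T(u)]=O\Bigl(\frac{K\log T}{\alpha}\Bigr).$$
*Its expected total running time is $O(K^2T+K^4\log^3T)$, and it stores $O(K^2\log T)$ numbers.*

The minimax regret of portfolio selection is of order $K\log(T/K)$ for $T\ge2K$ (Ordentlich and Cover, 1998). Both theorems are therefore optimal up to a constant factor once $T\ge K^{1+c}$ for a fixed $c>0$.

### 2.2 Heavy-Tailed Losses

Let $r_t(u)=\langle g_t,w_t-u\rangle$, $V_T(u)=\sum_t r_t(u)^2$ and $G_T=\max_t\|g_t\|$.

**Theorem 2.3.** *There is a scale-free algorithm with the following guarantee for arbitrary, adaptively chosen gradients. With probability at least $1-\delta$, for all $u\in W$,*
$$\sum_{t=1}^T r_t(u)=O\Bigl(\sqrt{V_T(u)\,d\log T}+\frac{G_T}{T^2}\Bigr).$$
*On the same event its running time is $O(d^2T)+\mathrm{poly}(d,\log(T/\delta))\,(1+\log(G_T/G_0))$, where $G_0$ is the norm of the first nonzero gradient.*

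Now let the losses be random, convex, differentiable and integrable. Write $\mathbb E_t$ for the expectation given everything that precedes the draw of $f_t$.

**Assumption 2.4** (finite second moments). For all $t$ and all $u,v,w\in W$, we have $\mathbb E_t\langle\nabla f_t(w),u-v\rangle^2\le\theta$.

**Assumption 2.5** (exp-concavity on average; Wintenberger, 2024). For all $t$ and all $u,w\in W$,
$$\mathbb E_t[f_t(w)-f_t(u)]\le\mathbb E_t\Bigl[\langle\nabla f_t(w),w-u\rangle-\frac\alpha2\langle\nabla f_t(w),w-u\rangle^2\Bigr].$$

For example, let $f_t(w)=(\langle w,z_t\rangle-y_t)^2$ with $|\langle w,z_t\rangle|\le Y$ on $W$ and $\mathbb E_t[y_t^2\mid z_t]\le\sigma$. This is the quadratic setting of Moulin et al. (2025), and it satisfies Assumption 2.5 with $1/\alpha=4(Y^2+\sigma)$.

**Theorem 2.6.** *Suppose Assumption 2.4 holds. The following bounds are attained without knowledge of $\theta$ or $\alpha$.*

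*(a) The algorithm of Theorem 2.3, with one added membership test per round, has $\mathbb E[R_T(u)]=O(\sqrt{\theta dT\log T})$ for each $u\in W$. If Assumption 2.5 also holds, it has $\mathbb E[R_T(u)]=O(d\log(T)/\alpha+\sqrt\theta/T)$.*

*(b) On the simplex, under Assumption 2.5, an algorithm that evaluates $K+1$ gradients per round has $\max_i\mathbb E[R_T(e_i)]=O(\log(KT)/\alpha)$.*

**Notation.** We write $\|v\|_A=\sqrt{v^\top Av}$ and $\psi(y)=y-\log(1+y)\ge0$. Constants in $O(\cdot)$ are absolute. For an $\alpha$-exp-concave loss and an interior point $w_t$, the tangent inequality for $e^{-\alpha f_t}$ gives, for all $u\in W$,
$$\alpha r_t(u)\ge-1,\qquad f_t(w_t)-f_t(u)\le\frac1\alpha\log\bigl(1+\alpha r_t(u)\bigr).\tag{1}$$

## 3 Related Work

| Algorithm | Regret | Total time |
|---|---|---|
| Cover (1991); Kalai and Vempala (2002) | $K\log T$ | $\mathrm{poly}(K,T)$ |
| Hazan et al. (2007) | $G_TK\log T$ | $\mathrm{poly}(K)\,T$ |
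| Orseau et al. (2017) | $\sqrt{KT\log K}$ | $KT$ |
| Luo et al. (2018) | $K^2\log^4T$ | $K^{2.5}T^2$ |
| Mhammedi and Rakhlin (2022) | $K^2\log^5T$ | $K^3T$ |
| Zimmert et al. (2022) | $K^2\log^2T$ | $K^3T$ |
| Jézéquel et al. (2022) | $K\log T$ | $K^2T^2$ |
| **Algorithm 1** (with high probability) | $K\log T$ | $K^2T+\mathrm{poly}(K)$ |
| **Algorithm 2** (in expectation) | $K\log T$ | $K^2T+K^4$ |

*Table 1: Guarantees for portfolio selection. Constants are omitted, as are logarithmic factors in the running times.*

The closest result is that of Jézéquel et al. (2022). They obtain optimal regret by adding the volumetric barrier of Vaidya (1996) to Follow the Regularized Leader (FTRL), and they revisit all past losses in every round. Algorithm 2 builds on their potential.

On general bodies, continuous exponential weights has regret $O(d\log(T)/\alpha)$, but it also retains all past losses (Hazan et al., 2007). Mhammedi and Gatmiry (2023) lower the cost of ONS by rarely recomputing a matrix inverse, for bounded gradients.

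**Second-order bounds.** MetaGrad (van Erven and Koolen, 2016) has regret of order $\sqrt{V_T(u)d\log T}$ plus a term proportional to $d\log T$ times the gradient range. Mhammedi et al. (2019) remove the need to know that range, but not the dependence on it. We borrow their use of restarts. Our cone in Section 5.3 is a continuous form of MetaGrad's mixture over learning rates.

**Heavy tails.** Shibukawa and Ito (2026) extend the study of linear expert losses to moments of order below two. Zhang and Cutkosky (2022) and Liu (2025) treat online convex optimization under moment bounds on the gradient norm. Theorem 2.6(b) reduces to the algorithm of Moulin et al. (2025), through a midpoint construction related to that of van der Hoeven et al. (2023).

**Other ingredients.** Gradient clipping for unknown ranges appears in Cutkosky (2019). Algorithms that query the centroid of a log-concave measure include those of Bertsimas and Vempala (2004) and Paes Leme et al. (2022). Online sampling by leverage scores is due to Cohen et al. (2016), and Calandriello et al. (2017) apply it to ONS with bounded gradients.

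## 4 Range Terms with Unbounded Gradients

In portfolio selection, the return vector $e_i$ produces a gradient of size $1/w_t(i)$. Forcing all weights above $\varepsilon$ controls this, but can cost regret of order $\varepsilon KT$. The resulting ONS bound is of order $K\log(T)/\varepsilon+\varepsilon KT$, which is at least $K\sqrt T$ for every $\varepsilon$.

Heavy tails have a similar effect. Independent outcomes with unit second moment can have $\mathbb E\max_t|y_t|\ge\sqrt T/2$ (Moulin et al., 2025, Lemma 4.1), so a range term destroys any logarithmic bound.

Theorem 2.3 retains the term $G_T/T^2$. Some term of this kind is necessary, and so is the factor $d\log T$ that accompanies it.

**Proposition 4.1.** *Let $W=[-1,1]^d$. Suppose that against every adversary, with positive probability, an algorithm satisfies $\sum_t r_t(u)\le\sqrt{\gamma V_T(u)}+\varepsilon G_T$ for all $u\in W$. Then $\gamma\ge dn/16$ for every integer $n\ge1$ with $dn\le T$ and $4^n\varepsilon\le1$.*

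*Proof.* The adversary spends $n$ rounds on each coordinate $i$, starting from the interval $J=[-1,1]$. In each round it replaces $J$ by its outer quarter on the side of the midpoint opposite to $w_t(i)$. It then plays $g_t=\pm e_i/\rho$, where $\rho$ is the distance from $w_t(i)$ to the far end of that quarter. The sign is chosen to make $r_t$ positive on the quarter.

Since $\rho$ is at least half the length of the old interval, $r_t\in[1/2,1]$ on the new interval and $\|g_t\|\le4^{n-1}$. All remaining gradients are zero. For $u$ in the product of the final intervals, the assumed bound gives $dn/2\le\sqrt{\gamma dn}+1/4$, and the claim follows. ∎

## 5 Algorithms

Both algorithms divide time into *epochs*. An epoch has a fixed center $c$, a positive definite matrix $\Sigma$ and a threshold $\tau$. Within it, the learner predicts
$$w_t=c-\frac\mu\tau\Sigma D,\tag{2}$$
where $D$ is the sum of the earlier gradients of the epoch and $\mu$ is a constant.

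Let $I$ be the rounds of the epoch. At its end, put $a=\|D\|_\Sigma$ and $S=\sum_{t\in I}\|g_t\|_\Sigma^2$. Expanding $a^2$ gives
$$\sum_{t\in I}\langle g_t,w_t-x\rangle=\langle D,c-x\rangle-\frac{\mu}{2\tau}(a^2-S).\tag{3}$$

An epoch makes progress in one of two ways. If $S$ is large, the losses have supplied curvature. If instead $a$ is large, then by (3) the learner has outperformed the center.

Epochs are grouped into *phases* of $N=\Theta(d\log T)$ epochs, and phase $j$ uses the threshold $\tau_j=2^{j-1}\tau_1$. A completed phase turns out to have enough negative regret to pay for a restart with the doubled threshold. As a result, $(c,\Sigma)$ is recomputed only $O(d\log^2T)$ times.

### 5.1 Exponential-Weights-based Algorithm

Let $\kappa\ge1$ be the absolute constant in Fact A.1, and set
$$\mu=\frac1{6\kappa},\quad\lambda=\frac{\mu}{(56\kappa)^2},\quad\Lambda=1+\frac{12d\log T}{\lambda},\quad N=\Bigl\lceil\frac{48\Lambda}{\mu}\Bigr\rceil,\quad\tau_1=\frac{16}\mu.$$
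Call $(c,\Sigma)$ *accurate* for a distribution with mean $\bar x$ and covariance $\bar\Sigma$ if
$$\|c-\bar x\|_{\bar\Sigma^{-1}}\le\mu/12\qquad\text{and}\qquad\bar\Sigma/2\preceq\Sigma\preceq\bar\Sigma.$$

> **Algorithm 1.** For $j=1,2,\dots$, set $\tau\leftarrow\tau_j$ and $F\leftarrow0$, and run $N$ epochs as follows.
>
> 1. Compute $(c,\Sigma)$ accurate for the density $q\propto e^{\lambda F/\tau}$ on $W$. Set $D\leftarrow0$ and $S\leftarrow0$.
> 2. While $\|D\|_\Sigma^2+S<\tau^2$:
>    - predict by (2) and observe $g_t$;
>    - set $\tilde g_t\leftarrow g_t/\max\{1,\|g_t\|_\Sigma/\tau\}$;
>    - add $\tilde g_t$ to $D$ and $\|\tilde g_t\|_\Sigma^2$ to $S$.
> 3. With $\tilde r_t(x)=\langle\tilde g_t,w_t-x\rangle$, add to $F$ the function
> $$\Gamma(x)=\sum_{t\in I}\tilde r_t(x)-\frac12\nu(x),\qquad\nu(x)=\Bigl(\sum_{t\in I}\tilde r_t(x)^2\Bigr)^{1/2}.$$

ONS summarizes curvature by $\sum_t r_t^2$. This overstates the true curvature $\sum_t\psi(r_t)$ when some $r_t$ is large, which is the source of its range term. The square root in $\nu$ restores the correct linear growth. Since $\nu^2$ is a quadratic polynomial, an epoch of any length is still stored in $O(d^2)$ numbers. Moreover $\Gamma$ is concave, so $q$ is log-concave.

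**Proposition 5.1.** *Run Algorithm 1 for at most $T$ rounds on arbitrary vectors, and suppose all its estimates are accurate. Then its predictions are interior points of $W$. With $A=\tau_1\Lambda=O(d\log T)$, the following hold for every $u\in W$.*

*(a) Let $U=(1-T^{-12})u+T^{-12}X$, where $X$ is uniform on $W$. Then $\mathbb E_X\sum_t\bigl(r_t(U)-r_t(U)^2\bigr)\le A$.*

*(b) If $r_t\ge-1$ on $W$ for all $t$, then $\sum_t\log(1+r_t(u))\le A+1$.*

*Proof sketch.* Log-concavity makes $\mathbb E_q\nu$ comparable to $\sqrt S$. Together with (3), this shows that every completed epoch reduces $\int e^{\lambda F/\tau}$ by a constant factor. The reduction pays for comparing $\nu/2$ with the actual curvature, and for the at most one clipped round in the epoch. Appendix A gives the details. ∎

### 5.2 FTRL-based Algorithm

On the simplex, a barrier can replace numerical integration. Use the coordinates $x_1,\dots,x_d$, with $x_K=1-\sum_{i\le d}x_i$. The constants are now
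$$\mu=\tfrac12,\quad\lambda=\tfrac1{200},\quad\Lambda=1001K\log T,\quad N=\lceil16\Lambda\rceil,\quad\tau_1=800.$$
The algorithm keeps a set $\mathcal S$ of sampled rounds, with numbers $b_s\in(0,1]$. Define
$$B(x)=-\sum_{i=1}^K\log x_i+\sum_{s\in\mathcal S}\frac{\psi(r_s(x))}{b_s},\qquad H=\nabla^2B,$$
$$P(x)=B(x)+\frac12\log\det H(x)-\frac\lambda\tau\sum_t r_t(x).$$
The last sum runs over the finished epochs of the current phase, and is stored as one affine function.

> **Algorithm 2.** For $j=1,2,\dots$, set $\tau\leftarrow\tau_j$, empty $\mathcal S$, move $c$ to the barycenter, and run $N$ epochs as follows.
>
> 1. While $\zeta=\|\nabla P(c)\|_{H(c)^{-1}}$ exceeds $\lambda$, set $c\leftarrow c-\frac{\lambda}{8\zeta}H(c)^{-1}\nabla P(c)$. Then set $\Sigma\leftarrow H(c)^{-1}$ and $D\leftarrow0$.
> 2. Predict by (2), observe $g_t$, and add it to $D$.
> 3. Draw $\xi_t\sim\mathrm{Bernoulli}(p_t)$ with $p_t=\|g_t\|_\Sigma^2/\tau^2$. If $\xi_t=1$, add $t$ to $\mathcal S$ with $b_t=\|g_t\|_\Sigma^2/4$.
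> 4. End the epoch if $\xi_t=1$ or $\|D\|_\Sigma\ge\tau$. Otherwise return to step 2.

The linear part of every loss is kept exactly, and only the curvature is sampled. Each sample raises $\log\det H$ by a constant near $c$, which plays the role of the drop in $\int e^{\lambda F/\tau}$ above. Appendix B proves Theorem 2.2.

### 5.3 Algorithms for Heavy-Tailed Losses

To adapt to an unknown curvature, we treat the learning rate as one more coordinate. Let
$$\widehat W=\{(\eta,\eta w):0\le\eta\le T^4,\ w\in W\}\subset\mathbb R^{d+1}.$$

> **Algorithm 3.** Start with $b=0$, and predict $0$ while $b=0$.
>
> - When $b>0$, obtain $(\eta_t,\eta_tw_t)$ from the current copy of Algorithm 1 on $\widehat W$, and predict $w_t$.
> - If $\|g_t\|>T^5b$, set $b\leftarrow\|g_t\|$, discard the round, and open a new *stage* with a fresh copy.
> - Otherwise, if $b>0$, pass $(-\langle g_t,w_t\rangle,\,g_t)/b$ to the copy.

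The copy's instantaneous regret against $(\eta,\eta u)$ is $\eta r_t(u)/b$. Proposition 5.1(a) therefore covers all learning rates at once, which yields Theorems 2.3 and 2.6(a).

For Theorem 2.6(b), we run LoOT-Free OMD of Moulin et al. (2025) on the losses
$$\ell_t(i)=\frac12\Bigl\langle\nabla f_t(w_t)+\nabla f_t\Bigl(\frac{w_t+e_i}2\Bigr),\,e_i-w_t\Bigr\rangle.\tag{4}$$
Both analyses are in Appendix C.

## 6 Future Work

Our constants are large, and the overhead of Algorithm 1 is a polynomial of high degree. It would be valuable to have a deterministic algorithm with optimal regret and total time $\tilde O(d^2T)$ at every horizon. We also do not know whether the bound of Theorem 2.1 can be matched efficiently when $\alpha$ is unknown. Theorem 2.6 does adapt to $\alpha$, but Assumption 2.5 need not hold for exp-concave losses with unbounded gradients.

## References

- Bertsimas, Vempala (2004). Solving convex programs by random walks. *J. ACM*.
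- Borell (1974). Convex measures on locally convex spaces. *Ark. Mat.*
- Calandriello, Lazaric, Valko (2017). Second-order kernel online convex optimization with adaptive sketching. *ICML*.
- Cohen, Musco, Pachocki (2016). Online row sampling. *APPROX*.
- Cover (1991). Universal portfolios. *Math. Finance*.
- Cutkosky (2019). Artificial constraints and hints for unbounded online learning. *COLT*.
- van Erven, van der Hoeven, Kotłowski, Koolen (2020). Open problem: Fast and optimal online portfolio selection. *COLT*.
- van Erven, Koolen (2016). MetaGrad: Multiple learning rates in online learning. *NeurIPS*.
- Grötschel, Lovász, Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*.
- Hazan, Agarwal, Kale (2007). Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*
- van der Hoeven, Zhivotovskiy, Cesa-Bianchi (2023). High-probability risk bounds via sequential predictors. arXiv:2308.07588.
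- Jézéquel, Ostrovskii, Gaillard (2022). Efficient and near-optimal online portfolio selection. arXiv:2209.13932.
- Kalai, Vempala (2002). Efficient algorithms for universal portfolios. *JMLR*.
- Karlin, Proschan, Barlow (1961). Moment inequalities of Pólya frequency functions. *Pacific J. Math.*
- Liu (2025). Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. arXiv:2508.07473.
- Lovász, Vempala (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- Luo, Wei, Zheng (2018). Efficient online portfolio with logarithmic regret. *NeurIPS*.
- Mhammedi, Gatmiry (2023). Quasi-Newton steps for efficient online exp-concave optimization. *COLT*.
- Mhammedi, Koolen, van Erven (2019). Lipschitz adaptivity with multiple learning rates in online learning. *COLT*.
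- Mhammedi, Rakhlin (2022). Damped online Newton step for portfolio selection. *COLT*.
- Moulin, Esposito, van der Hoeven (2025). When lower-order terms dominate: Adaptive expert algorithms for heavy-tailed losses. *NeurIPS*.
- Ordentlich, Cover (1998). The cost of achieving the best portfolio in hindsight. *Math. Oper. Res.*
- Orseau, Lattimore, Legg (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
- Paes Leme, Podimata, Schneider (2022). Corruption-robust contextual search through density updates. *COLT*.
- Shibukawa, Ito (2026). Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904.
- Vaidya (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Program.*
- Wintenberger (2024). Stochastic online convex optimization. Application to probabilistic time series forecasting. *Electron. J. Stat.*
- Zhang, Cutkosky (2022). Parameter-free regret in high probability with heavy tails. *NeurIPS*.
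- Zimmert, Agarwal, Kale (2022). Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. *COLT*.

## A Regret Analysis for Exponential Weights

We use three standard facts.

**Fact A.1** (Borell, 1974). There is an absolute constant $\kappa\ge1$ such that $(\mathbb E\|Z\|^p)^{1/p}\le\kappa p\,\mathbb E\|Z\|$ for every log-concave random vector $Z$ and every $p\ge1$. Affine images of log-concave vectors are log-concave.

**Fact A.2** (Karlin et al., 1961). A nonnegative log-concave random variable has standard deviation at most its mean. Apply this to the slack of each supporting halfspace of $W$. It follows that, for any log-concave distribution on $W$, the ellipsoid $\{x:\|x-\bar x\|_{\bar\Sigma^{-1}}\le1\}$ lies in $W$.

**Fact A.3** (Lovász and Vempala, 2006, 2007). Let a convex body be given by a membership oracle, together with inner and outer balls whose radii have ratio $\varrho$. Let $h$ be a concave function on it, given by an evaluation oracle, with $\max h-\min h\le\omega$. An accurate pair for the density proportional to $e^h$ can be computed, with probability at least $1-\delta$, in time $\mathrm{poly}(d,\log(\varrho(2+\omega)/\delta))$.

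### A.1 One Epoch

**Lemma A.4.** *Consider an epoch with an accurate pair $(c,\Sigma)$. Every prediction satisfies $\|w_t-\bar x\|_{\bar\Sigma^{-1}}\le1/2$. For $X\sim q$ and $Y=\lambda\Gamma(X)/\tau$, we have $\mathbb Ee^{-Y}\le2$ and*
$$\log\mathbb Ee^{Y}\le\begin{cases}-\lambda\mu/8&\text{if the epoch is completed,}\\ 3\lambda\mu/8&\text{if the game ends during it.}\end{cases}$$

The expectations are over $X$ only, so the lemma holds for every realized sequence of gradients.

*Proof.* Before each prediction, $\|D\|_\Sigma<\tau$. Since $\bar\Sigma^{-1}\preceq\Sigma^{-1}$, we get $\|w_t-\bar x\|_{\bar\Sigma^{-1}}\le\mu+\mu/12\le1/2$.

Since $\|\tilde g_t\|_\Sigma\le\tau$, the final values satisfy $a\le2\tau$ and $S\le2\tau^2$. Hence $\|D\|_{\bar\Sigma}\le2\sqrt2\,\tau$, which gives
$$|\langle D,c-\bar x\rangle|\le\mu\tau/4,\qquad\mathbb E|\langle D,c-X\rangle|\le3\tau.$$
The quantity $\mathbb E\,\tilde r_t(X)^2=\|\tilde g_t\|_{\bar\Sigma}^2+\langle\tilde g_t,w_t-\bar x\rangle^2$ lies between $\|\tilde g_t\|_\Sigma^2$ and $\frac52\|\tilde g_t\|_\Sigma^2$. Thus $S\le\mathbb E\nu^2\le5\tau^2$.

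The function $\nu$ is the Euclidean norm of an affine map. Fact A.1 with $p=2$, followed by $\sqrt S\le\sqrt2\,\tau$, gives
$$\frac12\mathbb E\nu\ge\frac{\sqrt S}{4\kappa}\ge\frac{\mu S}{\tau}.$$
Combining this with (3), applied to the clipped gradients, we obtain
$$\mathbb E\Gamma\le\frac{\mu\tau}4-\frac\mu{2\tau}(a^2+S).$$
So $\mathbb EY\le\lambda\mu/4$ always. In a completed epoch $a^2+S\ge\tau^2$, and then $\mathbb EY\le-\lambda\mu/4$.

For the higher moments, (3) and Fact A.1 give
$$(\mathbb E|\Gamma|^p)^{1/p}\le\kappa p\bigl(3\tau+\tfrac32\tau\bigr)+2\mu\tau\le5\kappa p\tau.$$
Using $p!\ge(p/e)^p$, we find $\mathbb E|Y|^p/p!\le(14\kappa\lambda)^p$. Since $14\kappa\lambda\le1/2$, summing the exponential series gives $\mathbb Ee^{-Y}\le2$ and
$$\mathbb Ee^Y\le1+\mathbb EY+2(14\kappa\lambda)^2=1+\mathbb EY+\lambda\mu/8.\qquad∎$$

### A.2 Proof of Proposition 5.1

The predictions are interior points by Lemma A.4 and Fact A.2.

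**Step 1: control one phase.** Let $\pi$ be the uniform distribution on $W$. Consider a phase with $m\le N$ epochs, and let $F$ be the sum of their functions $\Gamma$, including that of an unfinished last epoch. Each epoch multiplies $\int e^{\lambda F/\tau}d\pi$ by $\mathbb Ee^Y$. By Lemma A.4,
$$\frac\tau\lambda\log\int e^{\lambda F/\tau}d\pi\le\tau\Bigl(1-\frac{\mu m}8\Bigr).$$
The point $U$ is uniform on a subset of $W$ of $\pi$-measure $T^{-12d}$. Restrict the integral to this subset and apply Jensen's inequality. Since $\tau\ge16/\mu$, this gives
$$\mathbb EF(U)\le\tau\Bigl(\Lambda-\frac{\mu m}8\Bigr)\le\tau\Bigl(\Lambda-\frac{\mu m}{16}\Bigr)-m.$$

**Step 2: sum over phases.** The first term on the right is at most $-2\Lambda\tau_j$ for a completed phase $j$. For the last phase $J$ it is at most $\Lambda\tau_J$. If $J\ge2$, these terms have a nonpositive sum, because $\tau_J=2\tau_{J-1}$. If $J=1$, the sum is at most $A$. Indexing the epochs of all phases by $k$, we conclude that
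$$\mathbb E\sum_k\Bigl(\sum_{t\in I_k}\tilde r_t(U)-\frac12\nu_k(U)+1\Bigr)\le A.\tag{5}$$

**Step 3: prove (a).** A clipped round ends its epoch, so each epoch contains at most one. Let $v_k=\sum_{t\in I_k}r_t(U)^2$. Then
$$\sum_{t\in I_k}\bigl(r_t(U)-\tilde r_t(U)\bigr)+\frac12\nu_k(U)\le\frac32\sqrt{v_k}\le v_k+1.$$
Substituting into (5) proves (a).

**Step 4: prove (b).** By Fact A.2 and Lemma A.4,
$$-1\le\min_Wr_t\le r_t(\bar x)-\|g_t\|_{\bar\Sigma}\le-\tfrac12\|g_t\|_{\bar\Sigma}.$$
Hence $\|g_t\|_\Sigma\le2\le\tau_1$, and no round is clipped.

For $y\ge-1$ we have $\psi(y)=\int_0^y\frac{z}{1+z}\,dz\ge\frac{y^2}{2(1+|y|)}$. Since $|r_t|\le\nu_k$ for $t\in I_k$, at every point of $W$,
$$\sum_{t\in I_k}\psi(r_t)\ge\frac{\nu_k^2}{2(1+\nu_k)}\ge\frac{\nu_k-1}2.$$
Now (5) gives $\mathbb E\sum_t\log(1+r_t(U))\le A$. Finally, $1+r_t(U)\ge(1-T^{-12})(1+r_t(u))$, and $-T\log(1-T^{-12})\le1$. ∎

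### A.3 Running Time and Proof of Theorem 2.1

**Lemma A.5.** *Suppose the body has known inner and outer balls with ratio $\varrho=\mathrm{poly}(T)$. Suppose also that $\|g_t\|_\Sigma\le2T^{11}$ whenever the current pair is accurate. Then Algorithm 1 can be implemented so that, with probability at least $1-\delta$, all pairs are accurate and the total time is $O(d^2T)+\mathrm{poly}(d,\log(T/\delta))$.*

*Proof.* Give each call to Fact A.3 failure probability $\delta/(2T)$, and work on the event that all calls succeed.

In one round, computing $\Sigma g_t$ and updating the coefficients of $\sum_t\tilde r_t$ and $\nu^2$ costs $O(d^2)$. An epoch can be completed only if $\tau\le\sqrt2\sum_{t\in I}\|g_t\|_\Sigma\le3T^{12}$. There are therefore $O(\log T)$ phases and $O(d\log^2T)$ epochs. One evaluation of $F$ costs $O(Nd^2)$.

It remains to bound $\omega$ in Fact A.3, using only the success of earlier calls. Let $q'$ be the density after a completed epoch, and let $z$ be an affine function with $\mathbb E_{q'}z=0$. Fact A.1, the Cauchy–Schwarz inequality and Lemma A.4 give
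$$\mathrm{Var}_q(z)\le4\kappa^2(\mathbb E_q|z|)^2\le4\kappa^2\,\mathbb E_q[z^2e^Y]\,\mathbb E_q[e^{-Y}]\le8\kappa^2\,\mathrm{Var}_{q'}(z).$$
Rescale so that the inner ball has radius one. This ball has $\pi$-measure at least $\varrho^{-d}$, so the covariance of $\pi$ is at least $\varrho^{-d}I/(d+2)$. Throughout a phase, therefore, $\bar\Sigma\succeq e^{-O(d\log T)}I$.

Since $\|\tilde g_t\|_{\bar\Sigma}\le\sqrt2\,\tau$, it follows that $|F/\tau|\le e^{O(d\log T)}$ on the body. Thus $\log(2+\omega)=O(d\log T)$, and each call takes polynomial time. ∎

*Proof of Theorem 2.1.* By (1), the vectors $\alpha g_t$ satisfy the hypothesis of Proposition 5.1(b). Step 4 shows that their $\Sigma$-norms are at most 2, so Lemma A.5 applies. By (1) again, $R_T(u)\le(A+1)/\alpha$ for all $u\in W$. ∎

## B Regret Analysis for Follow the Regularized Leader

Rescale so that $\alpha=1$. Up to an affine term, $B=-\sum_i\omega_i\log s_i$, where $\omega_i\ge1$ and each $s_i$ is affine and positive on the interior of $W$. The next lemma collects standard properties of such barriers (compare Vaidya, 1996).

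**Lemma B.1.** *Let $c$ be an interior point and let $z=\|x-c\|_{H(c)}$.*

*(a) If $z<1$, then $x$ is an interior point and $H(x)\preceq(1-z)^{-2}H(c)$.*

*(b) We have $H\preceq\nabla^2P\preceq4H$.*

*(c) For every interior point $x$, we have $P(x)\ge P(c)+\langle\nabla P(c),x-c\rangle+\psi(z)$.*

*Proof.* We have $H=\sum_i\omega_i\nabla s_i\nabla s_i^\top/s_i^2$. Since $\omega_i\ge1$, it follows that $|s_i(x)/s_i(c)-1|\le z$. This proves (a). It also gives $H(x)\succeq(1+z)^{-2}H(c)$ for every interior $x$.

By the Cauchy–Binet formula, $\det H$ is a nonnegative combination of products of the log-convex functions $s_i^{-2}$. Hence $\log\det H$ is convex. Let $\sigma_i=\omega_i\|\nabla s_i\|_{H^{-1}}^2/s_i^2\le1$, and let dots denote derivatives along a direction $v$. The second derivative of $\frac12\log\det H$ along $v$ is
$$\tfrac12\mathrm{tr}(H^{-1}\ddot H)-\tfrac12\mathrm{tr}\bigl((H^{-1}\dot H)^2\bigr)\le3\sum_i\sigma_i(\dot s_i/s_i)^2\le3\|v\|_H^2.$$
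This proves (b). Part (c) follows from Taylor's formula, since $\int_0^1(1-y)z^2(1+yz)^{-2}dy=\psi(z)$. ∎

*Proof of Theorem 2.2.* By (2), $\|w_t-c\|_{H(c)}\le1/2$, so $w_t$ is an interior point. The affine function $1+r_t$ is nonnegative on the unit $H(c)$-ball around $c$, which gives $1+r_t(c)\ge\|g_t\|_\Sigma$. Also $|r_t(c)|\le\|g_t\|_\Sigma/2$. Together these imply
$$\|g_t\|_\Sigma\le2,\qquad1+r_t(c)\ge2/3.\tag{6}$$
In particular $b_t\le1$ and $p_t\le1$, as required.

**Step 1: control one epoch.** Let $P$ and $P'$ be the potentials before and after an epoch. Let $\xi\in\{0,1\}$ indicate whether it ended with a sample. By (3),
$$P'(x)=P(x)+\frac\lambda\tau\langle D,x-c\rangle+\frac{\lambda(a^2-S)}{4\tau^2}+\Delta(x).$$
Here $\Delta=0$ if $\xi=0$. If round $t$ was sampled, the matrix determinant lemma gives
$$\Delta(x)=\frac{\psi(r_t(x))}{b_t}+\frac12\log\Bigl(1+\frac{\|g_t\|_{H(x)^{-1}}^2}{b_t(1+r_t(x))^2}\Bigr)\ge0.$$

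Put $z=\|x-c\|_{H(c)}$. We claim that $\Delta(x)+\psi(z)/2\ge\xi/25=8\lambda\xi$. If $z\ge1/2$, this holds because $\psi(1/2)/2\ge1/25$. If $z<1/2$ and $\xi=1$, then $\|g_t\|_{H(x)^{-1}}^2\ge b_t$ by Lemma B.1(a), and $1+r_t(x)\le3$ by (6). In that case $\Delta(x)\ge\frac12\log\frac{10}9\ge1/25$.

We have $a\le2\tau$ and $\|\nabla P(c)\|_\Sigma\le\lambda$, so after applying Lemma B.1(c) the linear terms are at least $-3\lambda z$. Moreover,
$$\tfrac12\psi(z)-3\lambda z\ge\tfrac12\bigl(6\lambda+\log(1-6\lambda)\bigr)\ge-18\lambda^2\ge-\lambda/8.$$
Therefore
$$\inf P'\ge P(c)+\lambda\Bigl(8\xi-\frac18+\frac{a^2-S}{4\tau^2}\Bigr).\tag{7}$$
A completed epoch has $\xi=1$ or $a\ge\tau$. Its bracket in (7) is thus at least $\frac18+\frac14\sum_{t\in I}(\xi_t-p_t)$. For an unfinished epoch, the same bound holds with $-\frac18$ in place of $\frac18$.

**Step 2: control one phase.** At the start of a phase $P\ge0$, because $B\ge0$ and $H\succeq I$. Summing (7) over the $m$ epochs of the phase gives, for every interior $u$,
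$$\sum_tr_t(u)\le\frac\tau\lambda\Bigl(B(u)+\frac12\log\det H(u)\Bigr)-\tau\Bigl(\frac m8-\frac14+\frac14\sum_t(\xi_t-p_t)\Bigr).\tag{8}$$
The sums run over the phase, and $B$ and $H$ are taken at its end.

Fix $u$ with all $K$ coordinates at least $1/(KT)$. We take expectations conditionally on the event $E_j$ that phase $j$ is reached. Whether round $t$ belongs to the phase is determined before $\xi_t$ is drawn. Hence the last sum in (8) has mean zero, and
$$\frac\tau\lambda\,\mathbb E\sum_{s\in\mathcal S}\frac{\psi(r_s(u))}{b_s}=\frac4{\lambda\tau}\,\mathbb E\sum_t\psi(r_t(u))\le\mathbb E\sum_t\psi(r_t(u)).$$
In the same way, $\mathbb E\sum_i\omega_i\le K+4T/\tau^2\le2T$.

Each $s_i$ is nonnegative on the simplex. So $s_i(u)\ge\max_Ws_i/(KT)$, and the entries of $\nabla s_i$ are at most $\max_Ws_i$ in absolute value. It follows that $\mathrm{tr}\,H(u)\le dK^2T^2\sum_i\omega_i$. The AM–GM and Jensen inequalities, with $K\le T$, give $\frac12\mathbb E\log\det H(u)\le3d\log T$. Also $-\sum_i\log u_i\le2K\log T$.

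Substituting these bounds into (8) yields
$$\mathbb E\Bigl[\sum_{t\in\text{phase }j}\log(1+r_t(u))\Bigm|E_j\Bigr]\le\tau_j\,\mathbb E\Bigl[\Lambda-\frac m8\Bigm|E_j\Bigr].$$

**Step 3: sum over phases.** On $E_{j+1}$, phase $j$ has $m=N\ge16\Lambda$ epochs. Therefore
$$\mathbb E\sum_{t=1}^T\log(1+r_t(u))\le\Lambda\sum_j\bigl(\tau_j\mathbb P(E_j)-\tau_{j+1}\mathbb P(E_{j+1})\bigr)=\Lambda\tau_1.$$
An arbitrary comparator can be mixed with the barycenter, with weight $1/T$ on the latter. This lowers the sum of logarithms by at most $-T\log(1-1/T)\le2$. The regret bound now follows from (1).

**Step 4: bound the running time.** By symmetry and convexity, the barycenter minimizes the initial potential of a phase.

After an epoch, (7) gives $P'(c)-\inf P'\le\Delta(c)+\lambda/8$. We have $r_t(c)^2\le b_t$, and $\psi(y)\le y^2$ for $y\ge-1/2$. With (6), this shows $\Delta(c)\le1+\frac12\log10$.

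By Lemma B.1(a) and (b), each iteration in step 1 of the algorithm lowers the potential by at least
$$\frac{\lambda^2}8-\frac{2(\lambda/8)^2}{(1-\lambda/8)^2}\ge\frac{\lambda^2}{16}.$$
So $O(1)$ iterations per epoch suffice. The gradient of $\frac12\log\det H$ is $-\sum_i\sigma_i\nabla s_i/s_i$, and $|\mathcal S|\le N$. One iteration thus costs $O(NK^2)$, and the memory is $O(NK)$.

There are $O(\log T)$ phases with $\tau\le2T$. In later phases, (6) shows that an epoch can end only by sampling, and the expected number of such samples is at most one. The expected overhead is therefore $O(N^2K^2\log T)=O(K^4\log^3T)$. All other work takes $O(K^2)$ operations per round. ∎

## C Technical Results for Section 5.3

### C.1 Proof of Theorem 2.3

Multiplying all gradients by a positive constant changes neither the stages nor the vectors passed to Algorithm 1. The algorithm is therefore scale-free. Note that $|r_t(u)|\le2T^2\|g_t\|$ on $W$.

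Consider a stage with scale $b$. The copy's instantaneous regret $\hat r_t(\eta,\eta u)=\eta r_t(u)/b$ is at most $2T^{11}$ in absolute value on $\widehat W$. Its standard deviation under any distribution on $\widehat W$ obeys the same bound. The cone contains the ball of radius $T^4/4$ around $(T^4/2,0)$ and has diameter $O(T^6)$.

Hence Lemma A.5 applies, and we give each stage failure probability $\delta/T$. There are at most $1+\log(G_T/G_0)$ stages, which gives the running time.

Apply Proposition 5.1(a) to $x=(\eta,\eta u)$. Since $|\hat r_t(U)-\hat r_t(x)|\le4/T$, we obtain
$$\sum_t\hat r_t(x)\le2\sum_t\hat r_t(x)^2+A',\qquad A'=A+20=O(d\log T).$$
Summing over the rounds passed to this copy, we conclude that
$$\sum_tr_t(u)\le\inf_{0<\eta\le T^4}\Bigl(\frac{2\eta V_T(u)}b+\frac{A'b}\eta\Bigr)\le2\sqrt{2A'V_T(u)}+\frac{2A'G_T}{T^4}.$$
The last term is $O(G_T/T^2)$ because $d<T$.

We use this bound for the last two stages only. The discarded round that opens the last stage contributes at most $\sqrt{V_T(u)}$. If there is a penultimate stage, every gradient up to and including the one that opens it has norm at most $G_T/T^5$. Those rounds contribute at most $2G_T/T^2$ in total. Adding these contributions proves the theorem. ∎

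### C.2 Proof of Theorem 2.6

*(a)* Run Algorithm 3 with $\delta=T^{-10}$. If a proposed prediction fails the membership test, predict $0$ from then on. This can happen only on the failure event of Theorem 2.3.

Since $W$ contains the unit ball, Assumption 2.4 gives $\mathbb E\|g_t\|^2\le d\theta$. Hence $\mathbb EG_T\le\sqrt{Td\theta}\le T\sqrt\theta$. By the Cauchy–Schwarz inequality, the failure event contributes at most $2T^3\sqrt{d\theta\delta}\le2\sqrt\theta/T$ to $\mathbb E\sum_tr_t(u)$. Theorem 2.3 and Jensen's inequality now give, for an absolute constant $C$,
$$\mathbb E\sum_tr_t(u)\le C\sqrt{d\log(T)\,\mathbb EV_T(u)}+C\sqrt\theta/T.$$
The first claim follows from convexity and $\mathbb EV_T(u)\le\theta T$. Under Assumption 2.5, $\mathbb E[R_T(u)]$ is at most the right side minus $\frac\alpha2\mathbb EV_T(u)$. Maximizing over the value of $\mathbb EV_T(u)$ proves the second claim.

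*(b)* Fix an expert $j$. Theorem B.2 of Moulin et al. (2025) states that LoOT-Free OMD, on any sequence of loss vectors, satisfies
$$\sum_t\bigl(\langle w_t,\ell_t\rangle-\ell_t(j)\bigr)=O\Bigl(\sqrt{\log(KT)\sum\nolimits_t\bigl(\bar v_t+v_t(j)\bigr)}\Bigr),$$
where $v_t(i)=(\langle w_t,\ell_t\rangle-\ell_t(i))^2$ and $\bar v_t=\sum_iw_t(i)v_t(i)$. Put $Q_t=\ell_t(j)^2+\sum_iw_t(i)\ell_t(i)^2$. Then $\bar v_t+v_t(j)\le3Q_t$.

Fix a round, and write $w=w_t$, $\bar f=\mathbb E_tf_t$ and $m_i=(w+e_i)/2$. Define
$$X_i=\langle\nabla f_t(w),m_i-w\rangle,\qquad Z_i=\langle\nabla f_t(m_i),m_i-w\rangle.$$
By (4), $\ell_t(i)=X_i+Z_i$. Assumption 2.5, applied to the pairs $(w,m_i)$, $(m_i,e_i)$ and $(m_i,w)$, gives
$$\begin{aligned}\bar f(w)-\bar f(m_i)&\le\mathbb E_t\bigl[-X_i-\tfrac\alpha2X_i^2\bigr],\\ \bar f(m_i)-\bar f(e_i)&\le\mathbb E_t\bigl[-Z_i-\tfrac\alpha2Z_i^2\bigr],\\ \bar f(m_i)-\bar f(w)&\le\mathbb E_t\bigl[Z_i-\tfrac\alpha2Z_i^2\bigr].\end{aligned}$$
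Add the first two lines for $i=j$, and use $X_i^2+Z_i^2\ge\ell_t(i)^2/2$. This yields
$$\bar f(w)-\bar f(e_j)\le\mathbb E_t\bigl[-\ell_t(j)-\tfrac\alpha4\ell_t(j)^2\bigr].$$
Next add the first and third lines, and average over $i$ with weights $w(i)$. Since $\sum_iw(i)X_i=0$, this yields
$$0\le\mathbb E_t\Bigl[\langle w,\ell_t\rangle-\tfrac\alpha4\sum_iw(i)\ell_t(i)^2\Bigr].$$
Summing the last two displays over $t$ and applying Jensen's inequality, we obtain
$$\mathbb E[R_T(e_j)]\le C\sqrt{\log(KT)\sum\nolimits_t\mathbb EQ_t}-\frac\alpha4\sum_t\mathbb EQ_t\le\frac{C^2\log(KT)}\alpha.\qquad∎$$
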